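\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\top}
\newcommand{\ba}{\bar{A}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\str}{str}

\title{\bfseries A Sharp Threshold for Non-Uniform Polling in Online Linear Estimation with Adversarial Measurements}
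\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server estimates the mean of a random vector $X\in\bR^d$ by polling $N$ workers, one at a time. Worker $j$ reports samples of $a_j^\tr X$, except that up to $m$ workers report whatever they like. The sign-based algorithm analyzed by Roy et al.\ polls uniformly and needs a null-space condition on the sensing matrix. We ask when the server can enforce this condition simply by polling some workers more often than others. For matrices in general position, this is always possible if and only if $N\ge\max\{d+2m,\,(2m-1)d+1\}$. More generally, suppose that lowering the rank by $r$ always requires deleting more than $(2m-1)r$ rows. Then there is a polling distribution, computable by linear programming, under which the algorithm estimates at rate $O(1/\sqrt n)$ every linear functional of the mean that is identifiable at all. For $m\ge2$, the threshold $2m-1$ cannot be lowered, even if every worker is assigned its own convex loss. The main step determines the equality case of a rank inequality for matrices with bounded off-diagonal row sums.
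\end{abstract}

\section{Introduction}

In network tomography and in sensor networks, each worker sees one linear measurement of a common signal, and some workers may be compromised. A server can protect itself only through the redundancy among the measurements. The measurements are usually dictated by the physical system. The frequency with which each worker is consulted, however, is often up to the server.

Ganesh et al.\ \cite{ganesh} proposed an asynchronous $\ell_1$-minimization algorithm for this setting, and Roy et al.\ \cite{roy} proved that it converges at rate $O(1/\sqrt n)$. Both works poll uniformly and assume that no $m$ coordinates of $Ax$ carry half of its $\ell_1$ norm, where $A$ is the sensing matrix and $x\ne0$. This is condition $(\cA_2)$ of \cite{roy}. Identifiability requires much less, namely that $Ax$ have more than $2m$ nonzero coordinates \cite{fawzi}. When even this fails, Halder et al.\ \cite{halder} determine the part of the signal that remains identifiable and recover it by $\ell_0$ decoding. For matrices that violate $(\cA_2)$, Roy et al.\ suggest either imposing structure on the signal or recovering a projection of it under a weaker condition $(\cA_2')$.

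We study a third remedy. If worker $j$ is polled with probability $p_j$, the algorithm minimizes a weighted $\ell_1$ objective, and the relevant matrix becomes $\diag(p)A$. This leads to our question: \emph{how much redundancy guarantees that some polling distribution makes the algorithm recover everything that is identifiable?}

Earlier work on such weights follows three approaches: \emph{breakdown optimization}, \emph{convex certificates}, and \emph{isotropic scaling}.

The first comes from robust statistics, where the breakdown point of $\ell_1$ regression is known to depend on the design \cite{ellis,mizera}. Giloni et al.\ \cite{giloni1,giloni2} show that weights can raise it substantially. They formulate the choice of weights as a nonlinear mixed-integer program and develop approximate solutions. Their goal is good weights for a given design, whereas ours is an exact guarantee over all designs.

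The second comes from compressed sensing. Juditsky and Nemirovski \cite{jn} give linear programs that certify the null-space property and that can also be optimized over weights. Our program is of this kind. What we need to find out is when it must succeed.

The third uses Forster's theorem \cite{forster}; Diakonikolas et al.\ \cite{dpt} apply it to $\ell_1$ regression with randomly located corruptions. Rows in general position can be rescaled, after a change of basis, to unit vectors $u_j$ with $\sum_ju_ju_j^\tr=(N/d)I$. For a unit vector $x$, this gives $\sum_j|u_j^\tr x|\ge N/d$, so $(\cA_2)$ holds once $N>2md$. This is the best general guarantee for weighted $\ell_1$ decoding that we can extract from earlier work. It is not sharp, and it gives no partial recovery in the cases it leaves open.

\textbf{Key contributions}: We determine the exact threshold (Section~\ref{s:main}). If the \emph{strength} of $A$, a standard measure of redundancy, exceeds $2m-1$, then a polling distribution computable in polynomial time recovers the whole identifiable subspace of \cite{halder}. At strength $2m-1$, every polling distribution can fail although the entire signal is identifiable. The proof (Section~\ref{s:proof}) reduces the question to a rank inequality of Fan--Hoffman type \cite{fan}. That inequality follows from recent work of Lavi \cite{lavi}, but at the threshold it still allows the adversaries to tie with the honest workers. Our main technical result, Lemma~\ref{lem:rigid}, describes its equality case and shows that the remaining ties lie in unidentifiable directions. Section~\ref{s:example} illustrates the result on the network of \cite{roy}, and Section~\ref{s:beyond} treats matrices below the threshold.

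\section{Setup and Main Result}
\label{s:main}

We describe the model and the algorithm, define the quantities involved, and then state the threshold.

\textbf{Goal and Setup}: Let $X\in\bR^d$ have mean $\mu$ and finite second moments. The server knows a matrix $A\in\bR^{N\times d}$ with nonzero rows $a_j^\tr$; we make no assumption on its rank. It also knows a compact convex set $\cX\ni\mu$ of diameter $D>0$. When polled, an honest worker $j$ returns a fresh independent sample of $Y(j):=a_j^\tr X$. An unknown fixed set of at most $m\ge1$ workers returns arbitrary values, which may depend on the past. We write $\ba:=\max_j\|a_j\|$ and $\Delta^2:=\max_j\bE Y(j)^2$, where $\|\cdot\|$ is the Euclidean norm.

\textbf{Algorithm}: Fix a probability vector $p$ on $[N]$, a horizon $n$, and $\alpha=D/(\ba\sqrt n)$. Start from $x_0\in\cX$ and $y_0=0$. At time $t\ge0$, draw $i\sim p$ independently of the past, receive $Y_{t+1}(i)$, and set
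\begin{align}
x_{t+1}&=\Pi_\cX\big(x_t+\alpha\,a_i\sign(y_t(i)-a_i^\tr x_t)\big),\label{e:x}\\
y_{t+1}(j)&=y_t(j)+\tfrac1{t+1}\big[p_j^{-1}Y_{t+1}(i)\mathbf 1\{j=i\}-y_t(j)\big]\qquad(p_j>0),\label{e:y}
\end{align}
where $\Pi_\cX$ is the Euclidean projection. The output is $\bar x_n:=n^{-1}\sum_{t=1}^nx_t$. For uniform $p$, these are the updates of \cite[Algorithm~1]{roy}.

\textbf{What can be recovered}: Let $\|z\|_0$ count the nonzero entries of $z$. Put
\[
V_m:=\spn\{x\in\bR^d:\|Ax\|_0\le2m\},
\]
and let $P_m$ be the orthogonal projection onto $V_m^\perp$, the \emph{robust subspace} of \cite{halder}. No method can identify $c^\tr\mu$ for $c\notin V_m^\perp$. Indeed, take $v$ with $\|Av\|_0\le2m$ and $c^\tr v\ne0$, and split $\supp(Av)$ into sets $S_1,S_2$ of size at most $m$. Then $X$ with adversaries $S_1$ and $X+v$ with adversaries $S_2$ can produce identically distributed reports.

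The margin of the honest workers in direction $x$ is
\[
\Gamma_p(x):=\min_{|S|\le m}\Big[\sum_{j\notin S}p_j|a_j^\tr x|-\sum_{j\in S}p_j|a_j^\tr x|\Big].
\]
We call $p$ \emph{$m$-lossless} if, for some $\eta>0$,
\begin{equation}\label{e:lossless}
\Gamma_p(x)\ge\eta\|P_mx\|\qquad\text{for all }x\in\bR^d.
\end{equation}
If $V_m=\{0\}$, this is $(\cA_2)$ for $\diag(p)A$. Otherwise it gives $(\cA_2')$ with the largest possible recoverable subspace.

\textbf{Main results}: Let $A_T$ consist of the rows of $A$ indexed by $T$. The \emph{strength} of $A$ is that of its row matroid (compare \cite{cunningham}):
\[
\str(A):=\min\Big\{\frac{|T|}{\rank A-\rank A_{T^c}}:\ T\subseteq[N],\ \rank A_{T^c}<\rank A\Big\}.
\]
We say that $A$ is in \emph{general position} if $N\ge d$ and any $d$ rows are independent. In that case $\str(A)=N/d$.

\begin{theorem}\label{thm:main}
The following statements hold.
\begin{enumerate}
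\item\label{st:exist} (Lossless polling) Every $A$ has a positive polling distribution $p$ that is $m$-lossless for all $m$ with $\str(A)>2m-1$. For rational $A$, it can be computed in polynomial time.
\item\label{st:rate} (Rate) If $p$ satisfies \eqref{e:lossless}, then, against any $m$ adversaries,
\[
\bE\|P_m(\bar x_n-\mu)\|\le\frac{D\ba+4\Delta\sqrt N}{\eta\sqrt n}.
\]
\item\label{st:sharp} (Sharpness) If $d\le N\le(2m-1)d$, there is a nonempty open set of matrices in general position for which $\Gamma_p$ takes a negative value for every $p$. For each such matrix, each $p$, and each $X$ with $\mu$ in the interior of $\cX$, some $m$ or fewer adversaries can force $\liminf_n\bE\|\bar x_n-\mu\|>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gp}
Let $N\ge d$. Every $N\times d$ matrix in general position has a row scaling that satisfies $(\cA_2)$ if and only if
\[
N\ge\max\{d+2m,\ (2m-1)d+1\}.
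\]
\end{corollary}
\begin{proof}
In general position, $\min_{x\ne0}\|Ax\|_0=N-d+1$. Thus $V_m=\{0\}$ exactly when $N\ge d+2m$. This is necessary for $(\cA_2)$, since $\|Ax\|_0\le2m$ implies $\Gamma_p(x)\le0$. Now apply Statements~\ref{st:exist} and~\ref{st:sharp} with $\str(A)=N/d$.
\end{proof}

\begin{remark}\textbf{(On the threshold)}:
For $m,d\ge2$, we have $(2m-1)d\ge d+2m$. Statement~\ref{st:sharp} therefore gives matrices of strength exactly $2m-1$ for which $\mu$ is identifiable and no polling distribution works. The threshold is a worst-case one: particular matrices may tolerate many more adversaries. It also concerns this family of methods only. Decoders that search over subsets of rows, such as that of \cite{hm}, are not subject to it.
\end{remark}

\begin{remark}\textbf{(Batch decoding)}:
Let $y=A\mu+\xi$ with $\|\xi\|_0\le m$, and let $\hat x$ minimize $\sum_jp_j|y_j-a_j^\tr x|$. Comparing the objective at $\hat x$ and at $\mu$ gives $\Gamma_p(\hat x-\mu)\le0$. For lossless $p$, we get $P_m\hat x=P_m\mu$. Above the threshold, a linear program can thus replace the $\ell_0$ decoder of \cite{halder}.
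\end{remark}

\begin{remark}\textbf{(Rarely polled workers)}:
The numerator in Statement~\ref{st:rate} does not depend on $\min_jp_j$, because a worker with a noisy estimate also has little influence. The margin $\eta$ does depend on $A$ and $p$, and we claim no uniform lower bound for it.
\end{remark}

\section{Proof of Main Result}
\label{s:proof}

Subsections~\ref{s:weights} and~\ref{s:rigid} prove Statement~\ref{st:exist}, which is the main difficulty. Subsection~\ref{s:rate} proves the other two statements.

\subsection{Choice of the Polling Distribution}
\label{s:weights}

Let $E:=\{Ax:x\in\bR^d\}$ and $E_s:=\spn\{z\in E:\|z\|_0\le s\}$. Since $\ker A\subseteq V_m$, we have $x\in V_m$ if and only if $Ax\in E_{2m}$. For an integer $k\ge0$, let $\cW_k$ be the cone of all $w\in\bR^N_{\ge0}$ such that
\begin{equation}\label{e:flat}
\ell_{i,z}(w):=\sum_{j\ne i}w_j|z_j|-k\,w_i|z_i|\ge0\qquad\text{for all }i\in[N],\ z\in E.
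\end{equation}
In words, no coordinate carries more than a $1/(k+1)$ share of the weighted $\ell_1$ norm. We begin with a result for general $k$.

\begin{theorem}\label{thm:flat}
Let $k\ge1$ be an integer with $\str(A)>k$, and let $w$ lie in the relative interior of $\cW_k$. Then $w$ is positive. Moreover, if $z\in E$ and $\ell_{i,z}(w)=0$ for some $i$, then $z\in E_{k+1}$.
\end{theorem}

Before proving it, we derive Statement~\ref{st:exist}, with the help of one observation.

\begin{lemma}\label{lem:pl}
If $\Gamma_p\ge0$ everywhere and all zeros of $\Gamma_p$ lie in $V_m$, then $p$ is $m$-lossless.
\end{lemma}
\begin{proof}
Cover $\bR^d$ by finitely many finitely generated cones on each of which $\Gamma_p$ is linear. Choose $\eta>0$ so that \eqref{e:lossless} holds at all the generators. Linearity and the triangle inequality extend it to each cone.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:exist} in Theorem~\ref{thm:main}]
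Let $k\in\{0,\dots,N\}$ be the largest value for which $\cW_k$ contains a positive vector. Take $p$ in the relative interior of $\cW_k$, normalized to sum to one; it is positive. If $\str(A)>2m-1$, then $k\ge2m-1$ by Theorem~\ref{thm:flat}. For $z=Ax$,
\[
\Gamma_p(x)\ge\sum_jp_j|z_j|-2m\max_ip_i|z_i|\ge\Big(1-\frac{2m}{k+1}\Big)\sum_jp_j|z_j|\ge0.
\]
Suppose $\Gamma_p(x)=0$. Then either $z=0$, or $k=2m-1$ and $\ell_{i,z}(p)=0$ for some $i$. In both cases $z\in E_{2m}$, so $x\in V_m$. By Lemma~\ref{lem:pl}, $p$ is $m$-lossless.

It remains to compute $p$. For fixed $i$ and $w\ge0$, the separation theorem shows that \eqref{e:flat} holds exactly when $kw_ia_i$ lies in the symmetric convex set $\sum_{j\ne i}[-w_j,w_j]\,a_j$. Hence $\cW_k$ is the projection onto $w$ of the polyhedral cone
\[
w\ge0,\qquad kw_ia_i=\sum_{j\ne i}G_{ij}a_j\quad(i\in[N]),\qquad -w_j\le G_{ij}\le w_j\quad(i\ne j).
\]
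For each inequality in this list, a linear program finds a point of the cone at which it is strict, if there is one. The sum of these points lies in the relative interior, and its projection lies in the relative interior of $\cW_k$. We do this for $k=0,\dots,N$ and keep the last positive result.
\end{proof}

Theorem~\ref{thm:flat} rests on the next lemma. We write $|Z|$ for the entrywise absolute value of a matrix and $\rho(\cdot)$ for the spectral radius. A square matrix $Z$ is \emph{irreducible} if the digraph with arcs $i\to j$ for $i\ne j$ and $Z_{ij}\neq0$ is strongly connected.

\begin{lemma}\label{lem:rigid}
Let $k\ge1$ be an integer, and let $Z\in\bR^{T\times T}$ be irreducible with unit diagonal and $|T|>k\rank Z$. Then $\rho(|Z|-I)\ge k$. If equality holds, the row space of $Z$ is spanned by vectors with at most $k+1$ nonzero entries.
\end{lemma}

\begin{remark}[Relation to earlier work]
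The inequality in Lemma~\ref{lem:rigid} is not new. After a diagonal similarity, it follows from \cite[Theorem~3.3]{lavi}, which refines the bound of Fan and Hoffman \cite{fan}; see also the signed-sum theorem of Ambrus and Grundbacher discussed in \cite[Section~3.1]{lavi}. Used alone, the inequality would give a strict margin only for $k\ge2m$, which in general position is again the bound $N>2md$. The improvement comes entirely from the equality case, for which we know no earlier source.
\end{remark}

We postpone the proof of Lemma~\ref{lem:rigid} to Subsection~\ref{s:rigid}.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
A nonzero vector of $E$ is \emph{elementary} if its support is minimal. Up to scaling, there are finitely many. By \cite{rockafellar}, every $z\in E$ is a sum of elementary vectors $u^t$ without cancellation:
\begin{equation}\label{e:conformal}
z=\sum_tu^t,\qquad |z_j|=\sum_t|u^t_j|\quad(j\in[N]).
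\end{equation}
Then $\ell_{i,z}=\sum_t\ell_{i,u^t}$. Hence $\cW_k$ is defined by $w\ge0$ and the finitely many inequalities $\ell_{i,z}\ge0$ in which $z$ is elementary and $z_i=1$. We call these $(i,z)$ \emph{pairs}.

A \emph{closed family} consists of a nonempty set $T\subseteq[N]$ and vectors $z^i\in E$, $i\in T$, with $z^i_i=1$ and $\supp z^i\subseteq T$. Let $Z=(z^i_j)_{i,j\in T}$ be its matrix. The vectors of $E$ supported in $T$ form a space of dimension $\rank A-\rank A_{T^c}$. Thus $\str(A)>k$ gives $|T|>k\rank Z$. A strongly connected component with no outgoing arcs is itself a closed family, and its matrix is irreducible. By Lemma~\ref{lem:rigid} and the monotonicity of the spectral radius,
\begin{equation}\label{e:closed}
\rho(|Z|-I)\ge k\qquad\text{for every closed family.}
\end{equation}

\emph{Step 1: Positivity.} Suppose $\cW_k$ has no positive vector. By Farkas' lemma, there are multipliers $\lambda_{i,z}\ge0$ on the pairs such that the linear form $\sum\lambda_{i,z}\ell_{i,z}$ is nonzero and has no positive coefficient. Put $\pi_i=\sum_z\lambda_{i,z}$, $F_{ii}=0$, and $F_{ij}=\sum_z\lambda_{i,z}|z_j|$ for $j\ne i$. Then
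\begin{equation}\label{e:farkas}
\sum_iF_{ij}\le k\pi_j\quad\text{for all }j,\quad\text{with strict inequality for some }j_0.
\end{equation}
In the digraph of $F$, let $T$ be a strongly connected component that is reachable from $j_0$ and has no outgoing arcs. By \eqref{e:farkas}, $\pi$ is positive at $j_0$ and at the head of every arc, and hence on $T$.

The vectors $z^i=\pi_i^{-1}\sum_z\lambda_{i,z}z$, $i\in T$, form a closed family. Its matrix satisfies $|Z|-I\le M$ entrywise, where $M=(F_{ij}/\pi_i)_{i,j\in T}$. So $\rho(M)\ge k$ by \eqref{e:closed}. On the other hand, $\sum_{i\in T}F_{ij}\le k\pi_j$ for all $j\in T$, and one of these inequalities is strict: take $j=j_0$ if $j_0\in T$, and otherwise the vertex at which a path from $j_0$ enters $T$. For a positive right Perron vector $v$ of $M$, we get
\[
\rho(M)\sum_{i\in T}\pi_iv_i=\sum_{j\in T}v_j\sum_{i\in T}F_{ij}<k\sum_{j\in T}\pi_jv_j,
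\]
a contradiction. Thus $\cW_k$ has a positive vector, and all points of its relative interior are positive.

\emph{Step 2: Ties.} Call a pair \emph{tight} if $\ell_{i,z}(w)=0$. As $w$ is in the relative interior, the form of a tight pair vanishes on all of $\cW_k$. Draw an arc $i\to j$ whenever $j\ne i$ and $z_j\ne0$ for some tight pair $(i,z)$. Fix a tight pair $(i_0,z^{i_0})$, and let $Q$ be the set of vertices from which $i_0$ is reachable, including $i_0$.

We claim that every tight pair $(i,z)$ with $i\in Q$ has $\supp z\subseteq Q$. Obtain $w'$ from $w$ by multiplying the coordinates outside $Q$ by $1+\varepsilon$. A tight pair with $i\notin Q$ has support disjoint from $Q$, so $\ell_{i,z}(w')=0$. A tight pair with $i\in Q$ has
\[
\ell_{i,z}(w')=\varepsilon\sum_{j\notin Q}w_j|z_j|\ge0.
\]
The other inequalities stay strict for small $\varepsilon>0$. Hence $w'\in\cW_k$, so the last display vanishes, which proves the claim.

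For each $i\in Q\setminus\{i_0\}$, choose a tight pair $(i,z^i)$ that supplies the first arc of a shortest path from $i$ to $i_0$. Let $T$ be the set of vertices reachable from $i_0$ along the arcs of the chosen vectors, including $i_0$. Every vertex of $T$ also reaches $i_0$ along these arcs, so $(z^i)_{i\in T}$ is a closed family with irreducible matrix $Z$. Tightness says that $(|Z|-I)w_T=kw_T$. Since $w_T$ is positive, $\rho(|Z|-I)=k$. Lemma~\ref{lem:rigid} now gives $z^{i_0}\in E_{k+1}$.

Finally, let $z\in E$ be any vector with $\ell_{i,z}(w)=0$. In \eqref{e:conformal}, every $\ell_{i,u^t}(w)$ must vanish. As $w$ is positive, $u^t_i\ne0$, and $(i,u^t/u^t_i)$ is a tight pair. Therefore every $u^t$ lies in $E_{k+1}$, and so does $z$.
\end{proof}

\subsection{The Equality Case}
\label{s:rigid}

We color the indices with $k$ colors so that each class is diagonally dominant, as in \cite{lovasz,bhkw}. We then pass dependent indices between the classes, as in matroid partitioning \cite{edmonds} and in recoloring proofs of Brooks-type theorems. For $k\ge2$, this will show that a rescaling of $Z$ is a sum of rank-one blocks of size $k+1$.

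Let $Z$ be as in Lemma~\ref{lem:rigid}, and assume throughout that $\rho:=\rho(|Z|-I)\le k$. Take positive left and right Perron vectors $v'$ and $v$ of $|Z|-I$. Put $B=\diag(v')Z\diag(v)$ and $b_i=B_{ii}>0$. This rescaling preserves the rank and the supports of vectors in the row space. For $J\subseteq T$, define
\[
r_i(J):=\sum_{j\in J\setminus\{i\}}|B_{ij}|,\qquad c_i(J):=\sum_{j\in J\setminus\{i\}}|B_{ji}|.
\]
By construction, $r_i(T)=c_i(T)=\rho b_i$.

A \emph{coloring} is a partition of $T$ into $k$ possibly empty classes. Its \emph{cost} is the sum of $|B_{ij}|$ over ordered pairs $i\ne j$ in a common class. It is \emph{optimal} if it has minimum cost and, subject to this, maximizes the sum over the classes of the rank of the corresponding columns of $B$. A \emph{dependency on $J$} is a vector $\gamma\in\ker B$ supported in $J$. In an optimal coloring, a vertex $i$ is \emph{movable} if its class carries a dependency with $\gamma_i\neq0$. We abbreviate $J\cup\{i\}$ to $J+i$.

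\begin{lemma}\label{lem:move}
Let $J$ be a class of an optimal coloring, and let $\gamma$ be a dependency on $J$.
\begin{enumerate}
\item[(a)] If $i\ne j$ lie in $J$ and $B_{ij}\ne0$, then $\gamma_j=-\sign(B_{ij})\gamma_i$.
\item[(b)] If $\gamma_i\ne0$, then $\rho=k$ and $r_i(J)=c_i(J)=b_i$.
\item[(c)] If $\gamma_i\ne0$, then moving $i$ to any other class gives an optimal coloring in which $i$ is still movable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i\in J$. As $J'$ ranges over the classes, the $k$ numbers $r_i(J')+c_i(J')$ sum to $2\rho b_i$. The one for $J$ is smallest, since otherwise moving $i$ would lower the cost. Hence
\begin{equation}\label{e:dominant}
r_i(J)+c_i(J)\le2\rho b_i/k\le2b_i.
\end{equation}
Expanding the squares verifies that
\[
0=2\gamma^\tr B\gamma=\sum_{i\in J}\big(2b_i-r_i(J)-c_i(J)\big)\gamma_i^2+\sum_{\substack{i,j\in J\\ i\ne j}}|B_{ij}|\big(\gamma_i+\sign(B_{ij})\gamma_j\big)^2.
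\]
Every term is nonnegative, so every term vanishes. This proves (a).

If $\gamma_i\ne0$, both inequalities in \eqref{e:dominant} are equalities. Thus $\rho=k$, and the $k$ numbers above are all equal. By (a), $0=(B\gamma)_i=(b_i-r_i(J))\gamma_i$, and (b) follows.

Moving $i$ to another class $J'$ therefore preserves the cost. It also preserves the rank of $J$, because $\gamma_i\ne0$. By optimality, the rank of $J'$ cannot increase. So column $i$ lies in the span of the columns in $J'$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Below, (a)--(c) refer to Lemma~\ref{lem:move}. Since $|T|>k\rank B$, some class of an optimal coloring has dependent columns. So some vertex is movable, and $\rho=k$ by (b). This proves the inequality. It remains to find the sparse spanning vectors.

Call $i\ne j$ \emph{neighbors}, and $ij$ an \emph{edge}, if $B_{ij}\ne0$ or $B_{ji}\ne0$. This graph is connected. If $k=1$, then $T$ is the only class, and (a) shows that $\ker B$ is one-dimensional. The row space is then a hyperplane, and every hyperplane is spanned by vectors with at most two nonzero entries. From now on, let $k\ge2$.

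By (c) and (a), moving a movable vertex into the class of a neighbor makes that neighbor movable. Hence every vertex is movable in some optimal coloring. For every edge $ij$, there is thus an optimal coloring in which $i$ and $j$ share a class and are movable. By (a), $B_{ij}$ and $B_{ji}$ cannot have opposite signs; write $s_{ij}=s_{ji}\in\{\pm1\}$ for the sign of their sum. Call a triangle \emph{positive} if the product of its three signs is $1$. Applying (a) around a triangle shows that
\begin{equation}\label{e:notriangle}
\text{no class of an optimal coloring contains a positive triangle with a movable vertex.}
\end{equation}

For an edge $ij$, let $K(ij)$ consist of $i$, $j$, and all vertices that form a positive triangle with them.

\smallskip
\noindent\textbf{Claim.} \emph{The set $K(ij)$ has $k+1$ elements. There are $\omega>0$ and signs $u_g\in\{\pm1\}$ such that $B_{gh}=\omega u_gu_h$ for all distinct $g,h\in K(ij)$.}
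\smallskip

Take an optimal coloring in which $j$ is movable and shares a class with $i$. Let $J_1\ni i,J_2,\dots,J_k$ be its classes with $j$ removed, and put $H=J_1\setminus\{i\}$. Call $h\notin J_1$ \emph{admissible} if $J_1+h$ is a class of some optimal coloring in which $h$ is movable. For each such $h$, fix a dependency $\delta^h$ on $J_1+h$ with $\delta^h_h=1$. Define
\[
K:=\{i\}\cup\{h\text{ admissible}:\delta^h_i\ne0\}.
\]
By (a), $j\in K$. We prove the Claim for $K$ and then show that $K=K(ij)$.

\emph{Step 1: $K$ meets every $J_l$.} Let $l\ge2$. Moving $j$ to $J_l$ gives a dependency $\gamma^l$ on $J_l+j$ with $\gamma^l_j=1$. Any $h\in\supp\gamma^l$ can then be moved to $J_1$, so it is admissible. The vector
\[
\xi=\sum_{h\in\supp\gamma^l}\gamma^l_h\,\delta^h-\gamma^l
\]
is a dependency on $J_1$. Regard it as a dependency on $J_1+j$ with $\xi_j=0$. Then (a) gives $0=\xi_i=\sum_h\gamma^l_h\delta^h_i$. The term $h=j$ is nonzero, so another term is nonzero too. Thus $K$ meets $J_l$. In particular, $|K|\ge k+1\ge3$.

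\emph{Step 2: Any two vertices of $K$ complete $H$ to a class.} For $h\in K\setminus\{i\}$, apply (b) at $i$ in the class $H+i+h$. This gives
\[
|B_{ih}|+|B_{hi}|=2b_i-r_i(H)-c_i(H).
\]
The right side does not depend on $h$, and the left side is positive for $h=j$. So every such $h$ is a neighbor of $i$, and $\delta^h_i=-s_{ih}$ by (a). Put $u_i=1$ and $u_h=s_{ih}$.

We assert that, for distinct $g,h\in K$, the set $H+g+h$ is a class of an optimal coloring and carries a dependency with entries $u_g$ at $g$ and $-u_h$ at $h$. If $h=i$, use $u_g\delta^g$; if $g=i$, use $-u_h\delta^h$. Otherwise, start from an optimal coloring with class $H+i+g$, in which $i$ is movable. Move $i$ to the class of its neighbor $h$. This makes $h$ movable, and we move it to $H+g$. The required dependency is $u_g\delta^g-u_h\delta^h$, whose entry at $i$ is $-1+1=0$.

\emph{Step 3: The entries of $B$ on $K$.} Applying (b) at $g$ and at $h$ in the class $H+g+h$ gives
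\[
|B_{gh}|=b_g-r_g(H)=b_h-c_h(H)\qquad(g,h\in K,\ g\ne h).
\]
The middle expression depends only on $g$, and the last only on $h$. As $|K|\ge3$, they all equal one constant $\omega$, which is positive because $ij$ is an edge. By (a) and Step~2, $\sign(B_{gh})=u_gu_h$. Hence $B_{gh}=\omega u_gu_h$.

\emph{Step 4: $K=K(ij)$.} By Step~3, any three vertices of $K$ form a positive triangle, so $K\subseteq K(ij)$. Since $j$ is movable in each class $J_l+j$, \eqref{e:notriangle} shows that $K$ has at most one vertex in each $J_l$. Thus $|K|=k+1$. Conversely, let $h\in K(ij)\setminus\{i,j\}$. By \eqref{e:notriangle}, $h\in J_l$ for some $l\ge2$. As $h$ is a neighbor of $j$, (a) gives $\gamma^l_h\ne0$, so $h$ is admissible. As $h$ is a neighbor of $i$, (a) gives $\delta^h_i\ne0$. Hence $h\in K$, and the Claim is proved.

\smallskip
If $g\ne h$ lie in $K(ij)$, then $K(ij)\subseteq K(gh)$, and the two sets are equal because they have the same size. So every edge lies in exactly one of the distinct sets $K(ij)$. For each such set $K$, let $\omega_K$ and $u^K$ be given by the Claim, with $u^K$ extended by zeros. Then
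\begin{equation}\label{e:decomp}
B=\sum_K\omega_K\,u^K(u^K)^\tr.
\end{equation}
Off the diagonal, this is the Claim. On the diagonal, it follows from $kb_i=r_i(T)=k\sum_{K\ni i}\omega_K$. Since all $\omega_K$ are positive, \eqref{e:decomp} shows that the row space of $B$ is the span of the vectors $u^K$. Each has $k+1$ nonzero entries.
\end{proof}

\subsection{Rate and Sharpness}
\label{s:rate}

The rate follows by adapting the subgradient analysis of \cite{nemirovski,roy}. Sums over workers are restricted to those with $p_j>0$.

\begin{proof}[Proof of Statement~\ref{st:rate} in Theorem~\ref{thm:main}]
Write $\sigma_{t,j}=\sign(y_t(j)-a_j^\tr x_t)$, and fix $x^*\in\cX$. As $\Pi_\cX$ is non-expansive, \eqref{e:x} gives
\[
\bE\|x_{t+1}-x^*\|^2\le\bE\|x_t-x^*\|^2-2\alpha\,\bE\sum_jp_j\sigma_{t,j}a_j^\tr(x^*-x_t)+\alpha^2\ba^2.
\]
Summing over $t=1,\dots,n$, we obtain
\begin{equation}\label{e:regret}
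\frac1n\sum_{t=1}^n\bE\sum_jp_j\sigma_{t,j}a_j^\tr(x^*-x_t)\le\frac{D^2}{2\alpha n}+\frac{\alpha\ba^2}2=\frac{D\ba}{\sqrt n}.
\end{equation}
For any real $\theta_j$,
\begin{align}
\sigma_{t,j}a_j^\tr(x^*-x_t)&\ge|y_t(j)-a_j^\tr x_t|-|y_t(j)-a_j^\tr x^*|\notag\\
&\ge|\theta_j-a_j^\tr x_t|-|\theta_j-a_j^\tr x^*|-2|y_t(j)-\theta_j|.\label{e:subgrad}
\end{align}
Take $x^*=\mu$. For honest $j$, use \eqref{e:subgrad} with $\theta_j=a_j^\tr\mu$. For adversarial $j$, bound the left side below by $-|a_j^\tr(x_t-\mu)|$.

By \eqref{e:y}, an honest $y_t(j)$ is the average of $t$ independent variables with mean $\theta_j$ and second moment at most $\Delta^2/p_j$. Hence
\[
\sum_{j\text{ honest}}p_j\,\bE|y_t(j)-\theta_j|\le\frac{\Delta}{\sqrt t}\sum_j\sqrt{p_j}\le\Delta\sqrt{N/t}.
\]
With $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, this yields
\[
\frac1n\sum_{t=1}^n\bE\,\Gamma_p(x_t-\mu)\le\frac{D\ba+4\Delta\sqrt N}{\sqrt n}.
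\]
The statement follows from \eqref{e:lossless} and the convexity of the norm.
\end{proof}

\begin{proof}[Proof of Statement~\ref{st:sharp} in Theorem~\ref{thm:main}]
Split $[N]$ into nonempty groups $Q_1,\dots,Q_d$ of size at most $2m-1$, and put $\varepsilon=1/((2m-1)d)$. Consider the matrices in general position with $\|a_j-e_q\|_\infty<\varepsilon$ for all $j\in Q_q$, where $e_q$ is the $q$-th unit vector. They form a nonempty open set.

Given $p$, choose $q$ with $p(Q_q)\ge1/d$. Let $S$ consist of the $\min\{m,|Q_q|\}$ most frequently polled workers in $Q_q$. Then $p(S)\ge\frac{m}{2m-1}p(Q_q)$, so $p(S)-p(Q_q\setminus S)\ge\varepsilon$. Each $|a_j^\tr e_q|$ differs from $\mathbf 1\{j\in Q_q\}$ by less than $\varepsilon$. Therefore
\begin{equation}\label{e:win}
\sum_{j\in S}p_j|a_j^\tr e_q|>\sum_{j\notin S}p_j|a_j^\tr e_q|,
\end{equation}
and $\Gamma_p(e_q)<0$.

Now choose $\tau>0$ with $x^*:=\mu+\tau e_q\in\cX$, and let each $j\in S$ report independent samples of $a_j^\tr(X+\tau e_q)$. Let $\theta_j$ be the mean report of worker $j$, and put $f(x)=\sum_jp_j|\theta_j-a_j^\tr x|$. By \eqref{e:win}, $\zeta:=f(\mu)-f(x^*)>0$. All workers now report independent samples of finite variance. So \eqref{e:regret}, \eqref{e:subgrad}, and convexity give $\bE f(\bar x_n)\le f(x^*)+O(1/\sqrt n)$. Since $f$ is $\ba$-Lipschitz, $\liminf_n\bE\|\bar x_n-\mu\|\ge\zeta/\ba$.
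\end{proof}

\section{Numerical Illustration}
\label{s:example}

The following example can be checked by hand. Take the seven-path tomography matrix of \cite[Figure~2]{roy}, let $m=1$, and suppose that path $4$ goes offline. The remaining rows are
\begin{gather*}
a_1^\tr=(2,0,0,1),\quad a_2^\tr=(2,1,0,0),\quad a_3^\tr=(2,0,1,0),\\
a_5^\tr=(2,1,1,0),\quad a_6^\tr=(2,0,1,1),\quad a_7^\tr=(2,1,1,1).
\end{gather*}
The space $E$ is given by $z_2-z_1=z_5-z_6$ and $z_3+z_7=z_5+z_6$. The table lists its elementary vectors, before and after giving weight $3$ to workers $5$ and $6$ and weight $2$ to the others.

\begin{center}
\begin{tabular}{lcc}
\toprule
Support & Absolute entries & Weighted entries\\
\midrule
$\{1,2\}$ or $\{3,7\}$ & $(1,1)$ & $(2,2)$\\
one index from each of $\{1,2\}$, $\{3,7\}$, $\{5,6\}$ & $(1,1,1)$ & $(2,2,3)$\\
$\{j,5,6\}$ with $j\in\{1,2,3,7\}$ & $(2,1,1)$ & $(4,3,3)$\\
\bottomrule
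\end{tabular}
\end{center}

The first line shows that $V_1^\perp=\spn\{a_5,a_6\}$. So exactly the mean delays of paths $5$ and $6$, and their combinations, are identifiable. Under uniform polling, one worker ties with all the others on each vector in the last line. These four vectors span $E$, so $(\cA_2')$ holds for no nontrivial projection. With the weights, only the first line gives ties. By \eqref{e:conformal} and Lemma~\ref{lem:pl}, polling workers $5$ and $6$ one and a half times as often as the rest is lossless.

\section{Below the Threshold}
\label{s:beyond}

We now drop the assumption $\str(A)>2m-1$. We first describe what polling still achieves, and then show that other convex losses do not lower the threshold.

\subsection{Arbitrary Sensing Matrices}

As long as the strength is at most $2m-1$, delete a set of rows that attains the minimum in its definition. If the rank has dropped by $r$ when this process stops, at most $(2m-1)r$ workers have been deleted. If any workers remain, Theorem~\ref{thm:main} recovers everything that is identifiable from them.

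For a single adversary, nothing needs to be given up, and the weights are explicit. They come from the column normalization that is customary in sparse recovery \cite{de}.

\begin{theorem}
Let $h_j$ be the $j$-th column of the orthogonal projection onto $E^\perp$. If $V_1\ne\bR^d$, then $p_j\propto\|h_j\|$ is $1$-lossless.
\end{theorem}
\begin{proof}
If all $h_j$ vanished, we would have $E=\bR^N$ and $V_1=\bR^d$. So $p$ is well defined. A vector $z$ lies in $E$ exactly when $\sum_jz_jh_j=0$. The triangle inequality then gives $p_i|z_i|\le\sum_{j\ne i}p_j|z_j|$, and equality forces all the vectors $z_jh_j$ onto one line through the origin. A linear relation among vectors on such a line is a sum of relations with at most two terms, so $z\in E_2$. Lemma~\ref{lem:pl} completes the proof.
\end{proof}

\subsection{Other Convex Losses}

\begin{theorem}
Let $\phi_1,\dots,\phi_N:\bR\to\bR$ be convex, minimized at $0$, and not all constant. Suppose that $x=0$ minimizes $\sum_j\phi_j(\xi_j-a_j^\tr x)$ whenever $\|\xi\|_0\le m$. Then $\Gamma_p\ge0$ for some $p$. In particular, no such losses exist for the matrices in Statement~\ref{st:sharp} of Theorem~\ref{thm:main}.
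\end{theorem}
\begin{proof}
We may assume that $\phi_j(0)=0$. Let $\psi_j(t)\ge0$ be the one-sided derivative of $\phi_j$ at $0$ in direction $t$. Fix $v\in\bR^d$ and $|S|\le m$, and put $\xi_j=a_j^\tr v\,\mathbf 1\{j\in S\}$. For $0<\tau<1$, comparing $x=\tau v$ with $x=0$ and using convexity gives
\[
\sum_{j\notin S}\phi_j(-\tau a_j^\tr v)\ge\sum_{j\in S}\big[\phi_j(a_j^\tr v)-\phi_j((1-\tau)a_j^\tr v)\big]\ge\tau\sum_{j\in S}\phi_j(a_j^\tr v).
\]
Dividing by $\tau$ and letting $\tau\downarrow0$, we obtain
\[
\sum_{j\notin S}\psi_j(-a_j^\tr v)\ge\sum_{j\in S}\phi_j(a_j^\tr v)\ge\sum_{j\in S}\psi_j(a_j^\tr v).
\]
The middle sum is positive for a suitable $v$ and singleton $S$. Hence the numbers $w_j:=\psi_j(1)+\psi_j(-1)$ are not all zero. Since $\psi_j(t)+\psi_j(-t)=w_j|t|$, adding the inequalities for $v$ and $-v$ gives $\Gamma_p(v)\ge0$ for $p\propto w$.
\end{proof}

\section{Conclusions and Future Directions}

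Once the strength of the sensing matrix exceeds $2m-1$, a suitable polling distribution closes the gap between identifiability and online $\ell_1$ recovery, and for $m\ge2$ this threshold is exact. We have not determined how large the margin $\eta$ can be made near the threshold, or the complexity of finding the best polling distribution for a given matrix below it. Another open case is that of workers with vector measurements, as in secure state estimation \cite{fawzi}.

\end{document}
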